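# Counting the Local Minima of the Sum of Ranked Range

Claude

*Autonomous unpublished manuscript*

## Abstract

The sum of ranked range (SoRR) of Hu, Ying, Wang and Lyu adds up the individual losses ranked $m+1$ through $k$. It is not convex even when the losses are, and it is minimized by a local method. We ask how many local minima it can have. For $n$ convex losses on $\mathbb R^d$, the maximum number of strict local minimizers is exactly $\binom{\min\{n,\,k+d-1\}}{m}$. We then study the two instances used for binary classification with a regularized linear predictor. With the hinge loss in fixed dimension, the number of local minimizers is polynomial in $k$, however large the training set is. With the logistic loss, it can be exponential in $k$ already in dimension four.

## 1 Introduction

An aggregate loss decides which training samples influence a learned model. The average top-$k$ loss [3] ignores the samples that are fitted best, and it preserves convexity. The SoRR [6] also ignores the $m$ samples that are fitted worst. This protects against outliers, but different choices of the discarded samples can produce different local minima.

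Hu et al. [6] minimize the SoRR with the difference-of-convex algorithm (DCA). A local minimizer of a difference $g-h$ of convex functions satisfies $\partial h\subseteq\partial g$ [12]. For strongly convex losses, every local minimizer is therefore a fixed point of DCA. The number of local minimizers is understood when the ranked range consists of a single value [1, 10]. For wider ranges, one can count the subsets of the data or the cells of an arrangement, but both bounds grow with $n$.

In this work, we determine how the two cutoffs $m$ and $k$ control this number. The main contributions are as follows.

- We find the exact maximum number of strict local minimizers for convex losses, for all $n,d,m,k$. In one variable, every choice of $m$ out of $k$ losses can give a local minimizer, even when all losses are nearly quadratic.
- We prove a bound that is polynomial in $k$ and independent of $n$ for every finite-dimensional family of losses. It covers linear models with the hinge, absolute and squared losses.
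- We show that no such bound holds for the logistic loss. For $m<k/2$, four-dimensional logistic regression comes within a factor of 32 of the worst case over all convex losses.

## 2 Local Minima of the Sum of Ranked Range

Let $s_1,\dots,s_n:\mathbb R^d\to\mathbb R$ be convex, and let $s_{[j]}(\theta)$ be the $j$-th largest element of $S(\theta)=\{s_a(\theta)\}_{a=1}^n$. Fix $0\le m<k\le n$ and put $w=k-m$. The SoRR objective is
$$F(\theta)=\psi_{m,k}(S(\theta))=\sum_{j=m+1}^{k}s_{[j]}(\theta),$$
and $F/w$ is the average of ranked range (AoRR).

Adding a convex function $r$ to every loss adds $r$ to the AoRR, so this setting includes convex regularizers. We count strict local minimizers. If the losses are strongly convex, as they are with an $\ell_2$ regularizer, every local minimizer is strict (Lemma 1).

**Theorem 1.** *The function $F$ has at most*
$$\binom{\min\{n,\;k+d-1\}}{m}$$
*strict local minimizers. For all $d\ge1$ and $0\le m<k\le n$, this number is attained by smooth, strongly convex losses. For $d=1$, $n=k$ and any $\varepsilon>0$, it is attained with $|s_a''-1|\le\varepsilon$ everywhere.*

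The proof is in Appendix A.2. Theorem 1 is related to earlier work as follows.

- For the *average top-$k$ loss* ($m=0$), it gives one minimizer, as convexity requires.
- For a *single ranked value* ($k=m+1$) and large $n$, it gives $\binom{m+d}{d}$. This is Clarkson's bound for a level in a hyperplane arrangement [1], and Krivulin's count for least median of squares regression [10].
- For the *trimmed sum* ($k=n$), it shows that the trivial bound $\binom nm$ is attained in one variable. The closest construction we know is that of Van Dessel and Glineur [15], who make every piece of a sum of $N$ minima of convex functions active using $d\ge N$ variables.

The upper bound adapts known ideas. It combines the counting of bases by their violators [1, 5, 10, 11] with the fact, used by Ramponi and Campi [13], that the minimizer of a top-$w$ sum is determined by $w+d$ samples. The matching construction for $w>1$ is, to our knowledge, new, as are Theorems 2 and 3 below.

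## 3 AoRR with the Hinge Loss

For training data $(x_a,y_a)\in\mathbb R^d\times\{\pm1\}$ and $C>0$, the binary classification objective of [6] is
$$\mathcal L(\theta)=\frac1w\,\psi_{m,k}\big(\{\ell(y_a\theta^\top x_a)\}_{a=1}^n\big)+\frac{\|\theta\|^2}{2C},\tag{1}$$
where $\ell$ is the hinge loss or the logistic loss. For both, the margins can be ordered in $n^{O(d)}$ ways, so there are $n^{O(d)}$ local minimizers. Decompositions of this kind underlie exact algorithms for least trimmed squares [9]. Theorem 1 removes the dependence on $n$, but its bound can be exponential in $k$. The next result is both independent of $n$ and polynomial in $k$.

**Theorem 2.** *Suppose that the convex losses have the form*
$$s_a(\theta)=r(\theta)+c_a+\sum_{l=1}^{p}v_{al}\,\varphi_l(\theta),\tag{2}$$
*where the functions $r,\varphi_1,\dots,\varphi_p$ do not depend on $a$. Put $q=p+2$. Then, for every $n$, the function $F$ has at most $(2qk)^{17q}$ strict local minimizers.*

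The proof is in Appendix A.3. The difficulty is that a local minimizer depends on all the samples in its ranked range, and these may differ from one minimizer to the next. We split the range into a high part and a part close to $s_{[k]}$. We show that few high parts occur, and that few minimizers share a high part.

The squared loss of a linear model has the form (2) with $p=d(d+3)/2$. The absolute loss reduces to $p=d$ by listing each residual with both signs. Thus quadratic losses in one variable give polynomially many local minimizers, while by Theorem 1 nearly quadratic losses can give exponentially many.

For the hinge loss, whose trimmed version was also studied in [8], we obtain the following. Its proof is in Appendix A.4.

**Proposition 1.** *Let $\ell(t)=[1-t]_+$. For every training set, (1) has at most $(2(d+2)k)^{17(d+2)}$ local minimizers. For all $d,m,k,C$, some training set gives at least $\binom{m+d-1}{d-1}$.*

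For fixed $d\ge2$ and $m$ proportional to $k$, the worst case is therefore $k^{\Theta(d)}$.

## 4 AoRR with the Logistic Loss

The logistic loss, like the hinge loss, ranks the samples by their margins. One might expect the same polynomial bound to hold for it. It does not.

**Theorem 3.** *Let $\ell(t)=\log(1+e^{-t})$, $C>0$ and $1\le m\le k-2$. There is a training set in $\mathbb R^4$, with at most $2^{k+1}$ samples, for which (1) has at least $\binom{k-2}{m}$ local minimizers.*

The proof is in Appendix A.5. The base of the logarithm is immaterial, since it only changes $C$. For $m<k/2$ we have $\binom{k+3}{m}\le32\binom{k-2}{m}$, so the construction is within a factor of 32 of the bound in Theorem 1. For $m=\lfloor k/2\rfloor$ it gives $\Omega(2^k/\sqrt k)$ local minimizers. By the $n^{O(d)}$ bound, exponentially many samples are needed for this.

The separation comes from the tail of the logistic loss. In the stationarity condition for the hinge loss, all retained samples with loss above $s_{[k]}$ have the same weight. With the logistic loss, samples in one ranked range can have weights of very different orders of magnitude. The construction uses one order of magnitude for each decision to keep or discard a sample.

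## 5 Conclusion

We determined the maximum number of strict local minimizers of the SoRR of convex losses. We also showed that for linear classifiers in fixed dimension, the worst case is polynomial in $k$ for the hinge loss and can be exponential for the logistic loss.

We have not optimized the constant 17 in Theorem 2. The exact exponent for the hinge loss remains open, as does the logistic case for $d\le3$. Our results do not cover the multi-label objective of [6], which is a sum of many SoRR terms.

## 6 Broader Impact

Different local minimizers discard different samples. Which records are treated as outliers can therefore depend on the initialization, and this matters when the records describe people. Our lower bounds are worst-case constructions on widely separated scales, and they do not describe typical datasets.

# Appendix

## A Proofs

### A.1 Two Lemmas

Write $[n]=\{1,\dots,n\}$ and $s=(s_1,\dots,s_n)$. For $A\subseteq[n]$ with $|A|\ge w$, let
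$$\Delta_A=\Big\{\alpha\in[0,1]^n:\ \sum_a\alpha_a=w,\ \operatorname{supp}\alpha\subseteq A\Big\},\qquad \Phi_A(\theta)=\max_{\alpha\in\Delta_A}\alpha\cdot s(\theta).$$
The convex function $\Phi_A$ is the sum of the $w$ largest losses in $A$. A *discard set* at $\theta$ is the index set of $m$ largest losses, with ties broken in any way. We have $F=\min_{|T|=m}\Phi_{[n]\setminus T}$, and every discard set attains the minimum.

A *trap* of a continuous function is a compact set on which its minimum is smaller than its minimum on the boundary. Every trap contains a local minimizer, and every small ball around a strict local minimizer is a trap. A trap survives all sufficiently small uniform perturbations of the function on it.

**Lemma 1.** *Let $\theta$ be a local minimizer of $F$ with discard set $T$. Then $\theta$ minimizes $\Phi_{[n]\setminus T}$. Distinct strict local minimizers never share a discard set. If the losses are strongly convex, all local minimizers are strict.*

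**Proof.** Near $\theta$ we have $\Phi_{[n]\setminus T}\ge F\ge F(\theta)=\Phi_{[n]\setminus T}(\theta)$. By convexity, $\theta$ is a global minimizer of $\Phi_{[n]\setminus T}$. It is the only one if $\theta$ is strict, or if the losses are strongly convex. In the latter case $F$ has finitely many local minimizers, so all are strict. ∎

Suppose that the losses are strongly convex, and put $D(\alpha)=\min_\theta\alpha\cdot s(\theta)$. The minimax theorem gives
$$V_A:=\min_\theta\Phi_A(\theta)=\max_{\alpha\in\Delta_A}D(\alpha).$$
We call a maximizer $\alpha$ *optimal for $A$*. A vector $\alpha\in\Delta_A$ is optimal exactly when, at the minimizer $\theta$ of $\alpha\cdot s$, it maximizes $\alpha'\cdot s(\theta)$ over $\alpha'\in\Delta_A$. Explicitly, this means
$$s_a(\theta)\le s_b(\theta)\quad\text{whenever } a\in A,\ \alpha_a<1,\ \alpha_b>0.\tag{3}$$
In that case $\theta$ also minimizes $\Phi_A$.

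**Lemma 2.** *Given finitely many traps of $F$, there are $\varepsilon>0$ and $c\in\mathbb R^n$ such that replacing each $s_a$ by $s_a+\varepsilon\|\theta\|^2+c_a$ preserves the traps and ensures the following.*

1. *Each $A$ with $|A|\ge w$ has a unique optimal vector $\alpha(A)$.*
2. *If $m\ge1$, then $s_{[m]}>s_{[m+1]}$ at every local minimizer.*

**Proof.** Add a small quadratic first. As a function of the shifts, $V_A(c)=\max_{\alpha\in\Delta_A}\{D(\alpha)+c\cdot\alpha\}$ is finite and convex, and every optimal vector is a subgradient. Convex functions are differentiable almost everywhere, so we can choose a small $c$ at which all the functions $\max\{V_A,V_{A'}\}$ are differentiable. Then, whenever $V_A=V_{A'}$, any optimal vectors for $A$ and for $A'$ coincide. The case $A=A'$ proves the first claim.

Suppose that $s_{[m]}=s_{[m+1]}$ at a local minimizer $\theta$ with discard set $T$. By (3), the support of $\alpha([n]\setminus T)$ contains some $b$ with $s_b(\theta)=s_{[m+1]}(\theta)$. Exchanging $b$ with a tied element of $T$ gives a discard set $T'\ni b$. By Lemma 1, $V_{[n]\setminus T}=F(\theta)=V_{[n]\setminus T'}$. The two optimal vectors must coincide, but they differ at $b$. ∎

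In proving upper bounds, we may therefore assume strong convexity and both conclusions of Lemma 2. The perturbation preserves the form (2).

### A.2 Proof of Theorem 1

**Upper bound.** Lemma 1 gives the bound $\binom nm$.

For the other bound, we first show that $\alpha=\alpha(A)$ has at most $d+1$ entries in $(0,1)$. At the minimizer $\theta$ of $\alpha\cdot s$, choose $g_a\in\partial s_a(\theta)$ with $\sum\alpha_ag_a=0$. If there were more fractional entries, some $\xi\ne0$ supported on them would satisfy $\sum\xi_a=0$ and $\sum\xi_ag_a=0$. For small $t$, the vector $\alpha+t\xi$ would have the same minimizer $\theta$ and satisfy (3), contradicting uniqueness. If any entry is fractional, at most $w-1$ entries equal 1. Hence $|\operatorname{supp}\alpha|\le w+d$.

Call $B=\operatorname{supp}\alpha(A)$ the *basis* of $A$, and note that $\alpha(B)=\alpha(A)$. Let $\theta_B$ minimize $\Phi_B$, and define the violators of $B$ by
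$$Q(B)=\Big\{a\notin B:\ s_a(\theta_B)>\min_{b\in B}s_b(\theta_B)\Big\}.$$
By (3), a set $A'$ has basis $B$ if and only if $B\subseteq A'$ and $A'\cap Q(B)=\emptyset$. Declare each set $B$ with $|B|<w$ to be its own basis, with $Q(B)=[n]\setminus B$. Then the same criterion holds for all subsets of $[n]$.

A random set that omits each index independently with probability $x\in(0,1)$ has exactly one basis. Thus $\sum_B(1-x)^{|B|}x^{|Q(B)|}=1$, or
$$\sum_B\frac{x^{|Q(B)|}}{(1-x)^{w+d-|B|}}=\frac1{(1-x)^{w+d}}.$$
Every term on the left has nonnegative Taylor coefficients. Comparing coefficients of $x^m$ shows that at most $\binom{m+w+d-1}{m}=\binom{k+d-1}{m}$ bases have exactly $m$ violators.

Let $\theta$ be a local minimizer with discard set $T$, and let $B$ be the basis of $[n]\setminus T$. Then $\theta=\theta_B$ and $Q(B)\subseteq T$. Since $s_{[m]}>s_{[m+1]}$ when $m\ge1$, we have $Q(B)=T$. This proves the bound.

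**Construction for $d=1$ and $n=k$.** Assume $\varepsilon<1$. Choose a smooth function $h$, supported in $[-M,M]$, with $h(t)=t+\frac12$ on $[-2,2]$ and $|h''|\le\varepsilon/w$. For large $M$, one can take $(t+\frac12)\chi(t/M)$ with a fixed smooth cutoff $\chi$. Let $0<\sigma<1/(4M)$, and define
$$t_A=-\sum_{a\in A}\sigma^a,\qquad g_a(t)=\sum_{A'\subseteq[a-1]}\sigma^{2a}\,h\Big(\frac{t-t_{A'}}{\sigma^a}\Big),\qquad s_a(t)=\frac{t^2}2+w\,g_a(t).$$
The points $t_{A'}$ with $A'\subseteq[a-1]$ are at least $\sigma^{a-1}/2$ apart. The summands of $g_a$ therefore have disjoint supports, and $|s_a''-1|\le\varepsilon$.

For $A\subseteq[n]$ and $A'=A\cap[a-1]$, we have
$$\frac{t_A-t_{A'}}{\sigma^a}=-\mathbb I_{[a\in A]}-\rho\quad\text{with }0\le\rho<\tfrac12.$$
Hence $g_a(t_A)<0$ for $a\in A$ and $g_a(t_A)>0$ for $a\notin A$. Also $g_a'(t_A)=\sigma^a$.

If $|A|=w$, then $F=\sum_{a\in A}s_a$ near $t_A$, and $F'(t_A)=w\big(t_A+\sum_{a\in A}\sigma^a\big)=0$. So all $\binom km$ of these points are strict local minimizers.

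**Construction for $n=k+d-1$.** It suffices to find convex losses with $\binom nm$ disjoint traps. Mollifying the losses and adding a small quadratic then gives smooth, strongly convex losses with $\binom nm$ strict local minimizers.

Fix $w$ and use induction on $m+d$. The case $d=1$ is done, and for $m=0$ we take $s_a=\|\theta\|^2$. Let $m\ge1$ and $d\ge2$, and write $\theta=(x,z)\in\mathbb R^{d-1}\times\mathbb R$. Induction gives two families of $n-1$ losses.

- The losses $f_a(x)$ are such that $G=\psi_{m,k}(f)$ has $\binom{n-1}m$ strict local minimizers. By Lemma 1, each has only one discard set, so $f_{[m]}>f_{[m+1]}$ there. Choose disjoint traps $K$ around them, on which $f_{[m]}-f_{[k]}\ge\gamma>0$ and all $|f_a|\le Z$.
- The losses $\tilde f_a(x,z)$ are such that $\psi_{m-1,k-1}(\tilde f)$ has $\binom{n-1}{m-1}$ disjoint traps $\tilde K$. After a translation, these lie in $\{z\le-1\}$.

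Define
$$s_a=\max\{f_a(x)+Mz,\ \tilde f_a(x,z)-M/2\}\quad(a<n),\qquad s_n=-M'z.$$
Fix $M$ so large that the first term of each maximum is the larger on every $K\times[-\frac14,\frac14]$, and the second is the larger on every $\tilde K$. Then take $M'$ large.

On $\tilde K$, the loss $s_n$ is the largest, so $F=\psi_{m-1,k-1}(\tilde f)-wM/2$. Thus $\tilde K$ is a trap of $F$.

On $K\times[-\frac14,\frac14]$, put $\zeta=-(M+M')z$ and $\eta=wM/(M+M')$. Then
$$F=\psi_{m,k}\big(f_1(x),\dots,f_{n-1}(x),\zeta\big)-\eta\zeta.$$
The first term is at least $G(x)$. It equals $G(x)$ for $\zeta\le-Z$, and it is at least $G(x)+\gamma$ for $\zeta=Z$.

Consider the set $\{x\in K,\ -Z-1\le\zeta\le Z\}$, on which $|z|\le\frac14$ for large $M'$. It contains a point where $F=\min_KG+\eta Z$. On the three parts of its boundary, $\zeta=-Z-1$, $\zeta=Z$ and $x\in\partial K$, the function $F$ is at least
$$\min_KG+\eta(Z+1),\qquad \min_KG+\gamma-\eta Z,\qquad \min_{\partial K}G-\eta Z,$$
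respectively. Since $\eta\to0$ as $M'\to\infty$, this set is a trap. In total we have $\binom{n-1}{m-1}+\binom{n-1}m=\binom nm$ disjoint traps.

**Other values of $n$.** If $n<k+d-1$, use the example in dimension $n-k+1$ and add the squared norm of the remaining coordinates to every loss. If $n>k+d-1$, append constant losses that lie below all the others on the traps, and add a small quadratic. ∎

### A.3 Proof of Theorem 2

We use two classical results.

- **Skew set-pair inequality** [4, 7]. Suppose that $|W_i|\le b$, $|T_i|\le m$ and $W_i\cap T_i=\emptyset$ for $1\le i\le N$, and that $W_i\cap T_j\ne\emptyset$ for $i<j$. Then $N\le\binom{m+b}{b}$.
- **Sauer's lemma for half-spaces** [14]. Closed half-spaces through the origin of $\mathbb R^q$ cut at most $(N+1)^q$ subsets out of $N$ vectors.

Put $v_a=(v_{a1},\dots,v_{ap},c_a,1)\in\mathbb R^q$. The next lemma combines the standard choice of a maximum-volume basis with Carathéodory's theorem.

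**Lemma 3.** *Let $\alpha\in[0,1]^n$ and $R=\{a:\alpha_a=1\}$. There are $J\subseteq R$ with $|J|\le q$, and $\beta\ge0$ supported on at most $2q$ elements of $\operatorname{supp}\alpha$, such that:*

1. *each $v_a$ with $a\in R$ is a linear combination of $(v_b)_{b\in J}$ with coefficients in $[-1,1]$;*
2. *$\beta\ge1$ on $J$, and $\sum\beta_av_a=\sum\alpha_av_a$. In particular, $\sum\beta_a=\sum\alpha_a$.*

**Proof.** Among the vectors $(v_a)_{a\in R}$, let $J$ index a basis of their span with maximum volume. Cramer's rule gives the first claim. By the conic Carathéodory theorem, $\sum_a(\alpha-\mathbf 1_J)_av_a$ is a nonnegative combination of at most $q$ vectors $v_a$ with $a\in\operatorname{supp}\alpha$. Add $\mathbf 1_J$ to its coefficients to obtain $\beta$. ∎

**Normalization.** Order the local minimizers so that $F(\theta_1)\ge F(\theta_2)\ge\cdots$. Let $T_i$ be the discard set at $\theta_i$, and let $\alpha^i=\alpha([n]\setminus T_i)$. Put
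$$R_i=\{a:\alpha^i_a=1\},\qquad E_i=\{a:0<\alpha^i_a<1\}.$$
We have $|E_i|\le q$. Otherwise some $\xi\ne0$ supported on $E_i$ has $\sum\xi_av_a=0$. Then $\sum\xi_a=0$ and $\xi\cdot s\equiv0$, which contradicts the uniqueness of $\alpha^i$.

Let $u^i_a=\kappa_i\big(s_a(\theta_i)-s_{[k]}(\theta_i)\big)$. By Lemma 2, we can choose $\kappa_i>0$ so that
$$T_i=\{a:u^i_a>1\}.$$
By (2), $u^i_a$ is a linear function of $v_a$. Fewer than $k$ entries of $u^i$ are positive. Also $0\le u^i\le1$ on $\operatorname{supp}\alpha^i$, and $0<u^i_a\le1$ implies $a\in R_i$.

For $i<j$, strong convexity gives
$$\alpha^i\cdot s(\theta_j)>\alpha^i\cdot s(\theta_i)=F(\theta_i)\ge F(\theta_j)=\alpha^j\cdot s(\theta_j).$$
Both weight vectors sum to $w$, so
$$\alpha^i\cdot u^j>\alpha^j\cdot u^j\ge0\qquad(i<j).\tag{4}$$
Since $\alpha^j$ maximizes $\alpha\cdot u^j$ over $\Delta_{[n]\setminus T_j}$, it follows that
$$(R_i\cup E_i)\cap T_j\ne\emptyset\qquad(i<j).\tag{5}$$

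Set $\varepsilon=1/(qk)$, and define the *high part* of the range at $\theta_i$ by
$$H_i=\{a:\varepsilon\le u^i_a\le1\}\subseteq R_i.$$

**Step 1: at most $4(256q^7k^5)^{2q}$ distinct high parts occur.** We use random sampling in the manner of Clarkson and Shor [2].

Apply Lemma 3 to $\alpha^i$ to obtain $J_i$ and $\beta^i$. List the support of $\beta^i$ as $b^i_1,\dots,b^i_{l}$, where $l\le2q$. Write $\gamma^i_t$ for the entry of $\beta^i$ at $b^i_t$, and write $u^j(a)$ for $u^j_a$. Let $\eta=\varepsilon/(4q^2)$. The *type* of $i$ is the sequence
$$\big(\lfloor\gamma^i_t/\eta\rfloor,\ \lfloor u^i(b^i_t)/\eta\rfloor\big)_{t=1}^{l}.$$
Each pair takes at most $4k/\eta^2=64q^6k^3$ values. There are therefore at most $2(64q^6k^3)^{2q}$ types.

Color the elements of $[n]$ independently. Each of the colors $1,\dots,2q$ has probability $1/(4qk)$, and color 0 has probability $1-1/(2k)$. Say that $i$ *survives* if each $b^i_t$ has color $t$, and every other $a$ with $u^i_a>0$ has color 0. This has probability at least $\frac12(4qk)^{-2q}$.

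Let $i<j$ be survivors of the same type. Since $b^i_t$ has color $t$, either $b^i_t=b^j_t$ or $u^j(b^i_t)\le0$. In both cases,
$$\delta_t:=u^j(b^j_t)-u^j(b^i_t)\ge0.$$
By Lemma 3, inequality (4) holds with $\beta^i,\beta^j$ in place of $\alpha^i,\alpha^j$. Rearranging it gives
$$\sum_t\gamma^i_t\delta_t<\sum_t(\gamma^i_t-\gamma^j_t)\,u^j(b^j_t)\le2q\eta.$$
If $b^i_t\in J_i$, then $\gamma^i_t\ge1$, and so
$$|u^j(b^i_t)-u^i(b^i_t)|\le\delta_t+|u^j(b^j_t)-u^i(b^i_t)|\le3q\eta.$$
The first part of Lemma 3 now gives $|u^j_a-u^i_a|\le3q^2\eta<\varepsilon$ for all $a\in R_i$. Hence $u^j>0$ on $H_i$.

Take $j$ to be the last survivor of a given type. The high parts of all survivors of that type lie in $\{a:u^j_a>0\}$, which has fewer than $k$ elements. Since the last coordinate of $v_a$ is 1, each high part is cut out of this set by two half-spaces through the origin. By Sauer's lemma, the survivors of one type have at most $k^{2q}$ distinct high parts.

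Thus, for every coloring, the survivors have at most $2(64q^6k^4)^{2q}$ distinct high parts. Each high part belongs to a survivor with probability at least $\frac12(4qk)^{-2q}$. Taking expectations proves Step 1.

**Step 2: at most $k^{3q}$ minimizers share a high part $H$.** Consider only the indices $i$ with $H_i=H$. Apply Lemma 3 to $\alpha^i-\mathbf 1_H$ to obtain $\bar J_i$ and $\bar\beta^i$. Put $W_i=\operatorname{supp}\bar\beta^i\cup E_i$. Then $|W_i|\le3q$, and $W_i$ is disjoint from both $H$ and $T_i$.

Suppose that $i<j$ and $W_i\cap T_j=\emptyset$. Since $W_i$ also misses $H=H_j$, we have $u^j<\varepsilon$ on $W_i$. Subtracting $\mathbf 1_H\cdot u^j$ in (4) gives
$$\bar\beta^i\cdot u^j>(\alpha^j-\mathbf 1_H)\cdot u^j\ge0.$$
The entries of $\bar\beta^i$ sum to at most $k$. So, if $b\in\bar J_i$ and $u^j_b<0$, then
$$u^j_b\ge\bar\beta^i_bu^j_b>-\sum_{a\ne b}\bar\beta^i_au^j_a\ge-k\varepsilon.$$
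Thus $|u^j|\le k\varepsilon$ on $\bar J_i$. By Lemma 3, $|u^j|\le qk\varepsilon=1$ on $R_i\setminus H$. Consequently $T_j$ misses $R_i\setminus H$, as well as $H$ and $E_i$. This contradicts (5).

Hence $W_i\cap T_j\ne\emptyset$ for $i<j$. The skew set-pair inequality bounds the number of these indices by $\binom{m+3q}{3q}\le(m+1)^{3q}\le k^{3q}$.

Multiplying the bounds from the two steps gives $4\cdot2^{16q}q^{14q}k^{13q}\le(2qk)^{17q}$. ∎

### A.4 Proof of Proposition 1

The $k$ largest hinge losses equal the $k$ largest values in the list consisting of the affine functions $1-y_a\theta^\top x_a$ and $k$ zeros. After the regularizer is added, this list has the form (2) with $p=d$. Theorem 2 and Lemma 1 give the upper bound.

For the lower bound, we may assume $d\ge2$. Choose linear forms $h_1,\dots,h_{m+d-1}$ such that any $d$ of the forms $h_1,\dots,h_{m+d-1},\theta_d$ are independent. Take samples with margins $\theta_d\pm Mh_a(\theta)$, and $w$ further samples with margin $\theta_d$. Then
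$$\mathcal L(\theta)\ge g(\theta):=[1-\theta_d]_++\frac{\|\theta\|^2}{2C},$$
with equality on each line where $d-1$ of the forms $h_a$ vanish.

On such a line, $g$ has a unique minimizer $\theta^*\ne0$. Consider a small sphere around $\theta^*$. Near the two points where it meets the line, $g>g(\theta^*)$. On the rest of the sphere, at least $m+1$ of the values $|h_a|$ are bounded away from zero, so $\mathcal L\to\infty$ uniformly there as $M\to\infty$. For large $M$, the $\binom{m+d-1}{d-1}$ lines therefore give disjoint traps. ∎

### A.5 Proof of Theorem 3

We first construct an example in $\mathbb R^3$ whose losses are exponentials of affine functions. We then transfer it to (1).

Put $L=k-2$ and $\omega=2^{-L-1}$. The parameter $\sigma>0$ is small, and the constants in $O(\cdot)$ depend only on $L$.

**Step 1: a binary tree of affine functions in the plane.** A *node* of depth $t\in[L]$ is a word $v\in\{0,1\}^{t-1}$, and a *leaf* is a word $b\in\{0,1\}^L$. Write $v_{<j}$ for the prefix of length $j-1$. For a node of depth $t$, set
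$$\mu_v=\sum_{j<t}v_j2^{-j}+2^{-t}.$$
If $v$ extends $u0$, then $\mu_v\le\mu_u-2\omega$. If $v$ extends $u1$, then $\mu_v\ge\mu_u+2\omega$.

For any node or leaf $v$, put $P_v=\sum_jv_j\,\sigma^{3j}\,(1,\mu_{v_{<j}})\in\mathbb R^2$. For a node of depth $t$, define
$$g_v(P)=\sigma^{-3t-1}\,(\mu_v+\omega,\,-1)\cdot(P-P_v)+(4t+1)\log\sigma.$$
For every leaf $b$,
$$\begin{aligned}
g_v(P_b)&=b_t\,\omega/\sigma+(4t+1)\log\sigma+O(\sigma^2)&&\text{if }v=b_{<t},\\
g_v(P_b)&\le-1/\sigma&&\text{otherwise.}
\end{aligned}\tag{6}$$
The first line follows from $P_b-P_v=b_t\sigma^{3t}(1,\mu_v)+O(\sigma^{3t+3})$. For the second, let $j<t$ be the first position where $b$ and $v$ differ, and let $u=b_{<j}$. Then
$$(\mu_v+\omega,-1)\cdot(P_b-P_v)=(b_j-v_j)(\mu_v+\omega-\mu_u)\sigma^{3j}+O(\sigma^{3j+3})\le-\tfrac\omega2\sigma^{3j}.$$
Hence $g_v(P_b)\le-\frac\omega2\sigma^{-4}\le-1/\sigma$.

The functions along the path to $b$ will be discarded where $b_t=1$ and kept where $b_t=0$. The sum of the kept losses is
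$$E_b(P)=\sum_{t:\,b_t=0}\exp g_{b_{<t}}(P).$$

**Step 2: lifting the leaves to convex position.** Let the leaves $b\ne c$ first differ at position $t$, so that $P_c-P_b=O(\sigma^{3t})$. We claim that
$$E_b(P_b)+\nabla E_b(P_b)\cdot(P_c-P_b)-E_c(P_c)=(1-b_t)\,\omega\sigma^{4t}+O(\sigma^{4t+1}).\tag{7}$$
By (6), a kept term of depth $j$ has value $\sigma^{4j+1}(1+O(\sigma^2))$ and gradient $O(\sigma^j)$ at its own leaf. There are three kinds of contribution to (7).

- A term $e^g$ of depth $j<t$ is common to $E_b$ and $E_c$. It contributes $e^{g(P_b)}(1+\delta-e^\delta)$, where $\delta=g(P_c)-g(P_b)=O(\sigma^{3t-3j-1})$. This is $O(\sigma^{6t-2j-1})=O(\sigma^{4t+1})$.
- The values of the terms of depth $j\ge t$ are $O(\sigma^{4t+1})$. The gradient contributions of the terms of depth $j>t$ are $O(\sigma^{j+3t})=O(\sigma^{4t+1})$.
- The gradient contribution of depth $t$ occurs only if $b_t=0$, and then $c_t=1$. With $v=b_{<t}$, it equals $e^{g_v(P_b)}\big(g_v(P_c)-g_v(P_b)\big)=\omega\sigma^{4t}+O(\sigma^{4t+2})$.

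This proves (7). Define
$$Z_b=-E_b(P_b)-\frac\omega2\sum_jb_j\sigma^{4j},\qquad \xi_b=(P_b,Z_b)\in\mathbb R^3.$$
For either value of $b_t$, equation (7) gives
$$\nabla E_b(P_b)\cdot(P_c-P_b)+Z_c-Z_b=\tfrac\omega2\sigma^{4t}+O(\sigma^{4t+1}).\tag{8}$$

**Step 3: making the leaves local minimizers.** Regard $g_v$ and $E_b$ as functions of $\xi=(P,Z)$. Let $h=\sigma^{-1/2}$, and put
$$g_*(\xi)=h+e^{-h}Z,\qquad \nu_b=\nabla(E_b+e^{g_*})(\xi_b)=\big(\nabla E_b(P_b),\,1+O(e^{-h})\big).$$
The quantity $e^{-h}$ is eventually smaller than any power of $\sigma$. So (8) gives
$$\nu_b\cdot(\xi_c-\xi_b)\ge\tfrac\omega4\sigma^{4L}\qquad(b\ne c).\tag{9}$$
For each leaf $b$, define
$$f_b(\xi)=-h-e^h\,\nu_b\cdot(\xi-\xi_b),\qquad f_{b,l}^\pm(\xi)=f_b(\xi)\pm(\xi-\xi_b)_l\quad(l=1,2,3).$$
Take as losses the exponentials of all the functions $g_v$, $g_*$ and $f^\pm_{b,l}$. There are $7\cdot2^L\le2^{k+1}$ of them. Let $G$ be their $(m,k)$-SoRR.

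Fix a small $\sigma$, and let $b$ be a leaf with exactly $m$ ones. By (6) and (9), the exponents at $\xi_b$ fall into five strictly separated groups. From the top, they are:

1. the $m$ functions $g_{b_{<t}}$ with $b_t=1$, each at least $\omega/(2\sigma)$;
2. the function $g_*$, equal to $h+o(1)$;
3. the $w-2$ functions $g_{b_{<t}}$ with $b_t=0$, each $O(|\log\sigma|)$;
4. the six functions $f^\pm_{b,l}$, each equal to $-h$;
5. all other functions, each smaller than $-h$.

Near $\xi_b$, the ranked range consists of groups 2 and 3 and the largest member of group 4. Therefore
$$G(\xi)=e^{g_*(\xi)}+E_b(\xi)+e^{f_b(\xi)+\|\xi-\xi_b\|_\infty}.$$
The convex function $e^{g_*}+E_b+e^{f_b}$ has gradient $\nu_b-\nu_b=0$ at $\xi_b$. It equals $G$ at $\xi_b$ and is smaller than $G$ at all other nearby points. So $\xi_b$ is a strict local minimizer, and $G$ has at least $\binom{k-2}m$ of them.

**Step 4: passing to the regularized logistic loss.** For large $M$, put $\kappa=\sqrt{CMe^{-M}}$, and parametrize $\mathbb R^4$ by
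$$\theta=\kappa\,(\xi/M,\ 1+\tau/M),\qquad(\xi,\tau)\in\mathbb R^3\times\mathbb R.$$
For each exponent $z(\xi)=a\cdot\xi+a_0$ from Step 3, take a sample with $-yx=\kappa^{-1}(Ma,\ a_0-M)$. Either label can be used. Then
$$-y\theta^\top x=z(\xi)-\tau-M+\frac{a_0\tau}M,\qquad e^M\frac{\|\theta\|^2}{2C}=\frac M2+\tau+\frac{\tau^2+\|\xi\|^2}{2M}.$$
As $M\to\infty$, it follows that
$$e^M\mathcal L(\theta)-\frac M2\ \longrightarrow\ \frac{e^{-\tau}G(\xi)}{w}+\tau$$
uniformly on compact sets of $(\xi,\tau)$.

The limit is at least $1+\log(G(\xi)/w)$, with equality only when $\tau=\log(G(\xi)/w)$. Each of the $\binom{k-2}m$ points $\big(\xi_b,\log(G(\xi_b)/w)\big)$ is therefore a strict local minimizer of the limit. For large $M$, disjoint traps around these points are traps of $\mathcal L$, and each contains a local minimizer. ∎
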